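\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\wphi}{w^{\phi}_{\max}}
\newcommand{\wta}{\textsc{wta}}
\newcommand{\rst}{\textsc{rst}}
\newcommand{\dfst}{\textsc{dfst}}
\newcommand{\lcst}{\textsc{lcst}}

\begin{document}

\title{\bf Kirchhoff's Bound from a Depth-First Visit:\\ Fast Random Trees for Graph Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The use of random spanning trees in online node classification rests on Kirchhoff's formula: an edge belongs to the tree with probability equal to its weight times its effective resistance. A randomized depth-first visit has been used in practice as a cheap substitute, and we ask whether such a visit can offer a comparable guarantee. The plain visit cannot: it may cause linearly many mistakes where a random spanning tree causes logarithmically many. A visit that contracts the loops it closes does. On every weighted graph, its tree contains each edge with at most twice the Kirchhoff probability, and any $k$ edges with at most $16^k$ times the product of their Kirchhoff probabilities. On a graph with $n$ nodes and $m$ edges the tree is drawn in time $\scO(m+n\log n)$, and in time $\scO(m)$ if the graph is unweighted. It gives the same mistake bound as a random spanning tree, its cutsizes have Poisson upper tails, and on some graphs it leads to polynomially fewer mistakes.
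\end{abstract}

\section{Introduction}

When data items are the nodes of a similarity graph, their labels can be predicted very quickly by discarding all of the graph except a spanning tree. The Weighted Tree Algorithm (\wta) of Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZ} lays the tree out on a line and applies a nearest neighbor rule, in constant amortized time per node. Its mistakes are governed by the number of tree edges whose endpoints disagree.

The choice of the tree therefore matters. The analysis in~\cite{CGVZ} uses a random spanning tree (\rst), drawn with probability proportional to the product of its edge weights. By Kirchhoff's formula, an edge $e$ of weight $w_e$ and effective resistance $r_e$ belongs to this tree with probability $p_e=w_er_e$. The resulting mistake bound is optimal up to a logarithmic factor. Drawing the tree, however, takes longer than all the predictions together.

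For this reason the experiments in~\cite{CGVZ} also use a randomized depth-first tree (\dfst), where the visit moves to an unvisited neighbor chosen with probability proportional to the edge weight. It is presented there as an approximation to \rst\ without a guarantee, and with \wta\ it performs about equally well. This suggests a question that seems not to have been studied. \emph{Can a single randomized depth-first visit produce a tree that obeys Kirchhoff's formula, as an upper bound, on every graph?}

For \dfst\ we show that the answer is no. The answer becomes yes if the visit is allowed to step back onto its own path, and contracts the loop so formed into one node. This is the loop-contracting random walk of Ray and Sen~\cite{RS}, and we call its tree \lcst. Our main result is that on every weighted graph this tree $T$ satisfies
\begin{equation}\label{e:main}
\bP(e_1,\dots,e_k\in T)\le 2\cdot16^{k-1}\,p_{e_1}\cdots p_{e_k}
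\end{equation}
for all distinct edges $e_1,\dots,e_k$. The visit takes fewer than $2n$ steps whatever the weights are, and it never computes a resistance.

The cases $k=1,2$ of~(\ref{e:main}) give the expected mistake bound of~\cite{CGVZ}. The total running time, including the generation of the tree, is now $\scO(m+n\log n)$ on all graphs and $\scO(m)$ on unweighted ones. The general case gives bounds that hold with high probability, and bounds against an adversary who chooses the labels after seeing the tree.

After fixing notation, we discuss earlier work in Section~\ref{s:rel}. Section~\ref{s:lower} rules out depth-first trees, and Section~\ref{s:alg} presents \lcst\ and the main inequality. Sections~\ref{s:gen} and~\ref{s:robust} derive the consequences for prediction. Section~\ref{s:impl} deals with running time, and Section~\ref{s:concl} lists open questions. Proofs not given in the text are in Appendix~A.

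\subsection{Preliminaries and Basic Notation}

Throughout, $G=(V,E,W)$ is connected and undirected, with $n\ge2$ nodes, $m$ edges and weights $w_e>0$. We write $r_{u,v}$ for the effective resistance between $u$ and $v$ when weights are read as conductances. It is a metric, and by Rayleigh's principle it does not increase when edges are added or nodes are identified~\cite{LP}.

Each edge gives two opposite \emph{arcs} of the same weight. An arc $a$ has tail $a^-$ and head $a^+$, and we set $r_a=r_{a^-,a^+}$ and $p_a=w_ar_a$. For $\emptyset\ne C\subsetneq V$, let $d(C)$ be the total weight of the arcs leaving $C$.

A labeling is a vector $\by\in\{-1,+1\}^n$. The nodes are presented one at a time, and the learner predicts each label before it is revealed. As in~\cite{CGVZ}, the order may depend on the learner's random choices, while the labeling may not, unless we say otherwise. The set $E^\phi$ of \emph{$\phi$-edges} consists of the edges whose endpoints disagree, and $\wphi$ is their largest weight. For a spanning tree $T$ put
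\[
\Phi_T(\by)=|T\cap E^\phi|,\qquad R_T(\by)=\sum_{e\in T\setminus E^\phi}\frac1{w_e}~.
\]
The expectations of these two quantities under \rst\ are
\[
\mu(\by)=\sum_{e\in E^\phi}p_e,\qquad \overline R(\by)=\sum_{e\in E\setminus E^\phi}r_e~.
\]

\wta\ arranges the nodes on a weighted line $L$, in the order in which a depth-first traversal of $T$ first meets them. It predicts with the label of the nearest revealed node on $L$. We need two facts about it. First, by~\cite[Theorem~3]{CGVZ}, for every tree, labeling and order, the number $M$ of mistakes satisfies
\begin{equation}\label{e:wta}
M\le 1+\scO\Bigl(\Phi_T(\by)\bigl(1+\log(1+\wphi R_T(\by))\bigr)\Bigr)~.
\end{equation}
This is $\scO(1+\Phi_T(\by)\log n)$ when the ratios between weights are polynomial in $n$. Second, if the nodes are presented from left to right along $L$, then \wta\ errs at every change of label.

\section{Related Work}\label{s:rel}

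Random spanning trees entered online node prediction in~\cite{CGV}, and linearization in~\cite{HLP}. The two were combined for weighted graphs in~\cite{CGVZ}. Later applications include switching labelings~\cite{HR} and signal detection~\cite{SKS}. What these works need from the tree is an upper bound on how many of its edges fall in a given set.

Wilson's algorithm~\cite{Wil} draws an \rst\ in time proportional to a mean hitting time. This can be cubic in $n$ on unweighted graphs and is unbounded on weighted ones. Schild~\cite{Sch} obtained almost linear time. The fastest published sampler we know of is that of Anari, Liu, Oveis Gharan, Vinzant and Vuong~\cite{ALOVV}, which reaches inverse polynomial total variation error in time $\scO(m\log^2 n)$.

We know of no faster method that guarantees even $\bP(e\in T)=\scO(p_e)$. One can let every component choose a random outgoing edge, as in Bor\r{u}vka's algorithm. Since a cut containing $e$ has weight at least $1/r_e$, each round selects $e$ with probability at most $2p_e$. But there are up to $\log_2 n$ rounds, so this argument squares the logarithm in the mistake bound. In a different direction, M\'esz\'aros and Peled~\cite{MP} compare \rst\ with a single round of random choices on simple graphs of large minimum degree.

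The tree we analyze is not new. It is the minimum-cost arborescence of Chu and Liu~\cite{CL} and Edmonds~\cite{Edm} under independent exponential arc costs. Ray and Sen~\cite{RS} described it by the loop-contracting walk in order to study its infinite-volume limit, and compared that walk with simple random walk when the graph is a tree. One of our tools, Lemma~\ref{l:escape}, is a comparison of this kind on general finite graphs. Its use of path reversal together with an electrical flow is inspired by work on Dirichlet environments~\cite{Sab,ST}. Our contribution is the bound~(\ref{e:main}) on the joint law of the edges, and what follows from it.

Bounds that hold for all cuts at once are the subject of the literature on thin trees. For \rst, the factor $\scO(\log n/\log\log n)$ is due to Asadpour et al.~\cite{AGMOS}, whose union bound we follow in Section~\ref{s:robust}. A recent preprint~\cite{OAI} achieves a constant factor in polynomial time. We obtain only the weaker factor, but at the cost of one visit of the graph.

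\section{A Lower Bound for Depth-First Trees}\label{s:lower}

Our first result applies to every depth-first tree, so no choice of transition probabilities can repair \dfst.

\begin{theorem}\label{t:lower}
For every $n$ divisible by $20$ there is an unweighted labeled graph with $n$ nodes and $\mu(\by)\le46$ on which \wta, run on any depth-first spanning tree, can be forced to make $n/5$ mistakes.
\end{theorem}

\begin{proof}
Let $D=n/20$ and $N=9D$. Take a cycle of length $2N$ with alternating labels. Add $D$ hubs of each label, and join each hub to the $N$ cycle nodes that share its label. The $\phi$-edges are the edges of the cycle.

An edge of the complete bipartite graph $K_{D,N}$ has resistance $(D+N-1)/(DN)\le 1/D+1/N$. Two hubs of opposite labels are joined by $N$ disjoint paths of length three, so their resistance is at most $3/N$. By the triangle inequality, each cycle edge has resistance at most $2/D+5/N$. Hence $\mu(\by)\le 4N/D+10=46$.

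Let $T$ be a depth-first tree, so that every edge of $G$ joins a node to one of its descendants. Deleting the hubs from $T$ leaves $q$ segments of the cycle. Call a segment \emph{terminal} if none of its nodes has a hub as a child. At most $2D$ segments are not terminal. A terminal segment contains all descendants of its nodes, so two terminal segments cannot be adjacent on the cycle. Thus $q\le4D$. It follows that $T$ has $2N-q\ge14D$ cycle edges, and at most $2D+2q\le10D$ nodes of degree one.

Now linearize $T$ from any root. Each node is immediately followed on $L$ by its first child, if it has one. The number of tree edges leading to other children is one less than the number of childless nodes, hence less than $10D$. So at least $4D=n/5$ of the $\phi$-edges join consecutive nodes of $L$. Presenting the nodes from left to right forces a mistake at each.
\end{proof}

On this graph \wta\ with \rst\ makes $\scO(\log n)$ mistakes in expectation. The depth-first visit fails because it uses up the hubs, after which it can only advance along $\phi$-edges.

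\section{The Loop-Contracting Tree}\label{s:alg}

The remedy is to keep visited nodes available. Fix any root $o$ and declare it visited and \emph{finished}. The algorithm keeps a stack of disjoint sets of nodes, called \emph{clusters}.

\begin{enumerate}
\item Choose an unvisited node and put it on the empty stack as a singleton cluster.
\item The top cluster $C$ draws an arc $a$ leaving $C$ with probability $w_a/d(C)$. This arc is the \emph{pointer} of $C$.
\begin{itemize}
\item If $a^+$ is unvisited, push $\{a^+\}$ and repeat step~2.
\item If $a^+$ lies in a cluster on the stack, replace that cluster and all those above it by their union, and repeat step~2. The merged clusters are the \emph{children} of the new one.
\item If $a^+$ is finished, declare all nodes on the stack finished and empty the stack. Return to step~1 if unvisited nodes remain.
\end{itemize}
\item Give every cluster an \emph{exit} arc, from the largest clusters down. The exit of a maximal cluster is its pointer. If a cluster has exit $b$, then the child containing $b^-$ also takes $b$ as its exit, and every other child takes its own pointer.
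\end{enumerate}

Let $\vec T$ be the set of exits of the singletons, and let $T$ be the same set without orientations. The pointers of the maximal clusters form a tree directed towards $o$. Each expansion in step~3 replaces one node of this tree by a directed path. So $T$ is a spanning tree, and it is the one we call \lcst.

Any two clusters are nested or disjoint, and each draws one pointer. Step~2 is therefore executed fewer than $2n$ times. Where Wilson's algorithm erases a loop and may traverse it again many times, this algorithm closes it once.

\subsection{Analysis of LCST}

An arc $a$ can enter $\vec T$ only as the pointer of a cluster that contains $a^-$ but not $a^+$. Each such cluster $C$ gives it a chance $w_a/d(C)$. There may be many such clusters, but their total contribution is controlled by the resistance.

\begin{lemma}\label{l:occ}
For all distinct nodes $u$ and $v$,
\[
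\bE\sum_{C\,:\;u\in C,\ v\notin C}\frac1{d(C)}\le r_{u,v}~,
\]
where the sum is over clusters.
\end{lemma}

This is the case $k=1$ of our main theorem.

\begin{theorem}\label{t:main}
For every weighted graph, every root, and every set $F$ of $k\ge1$ arcs,
\[
\bP(F\subseteq\vec T)\le 8^{k-1}\prod_{a\in F}p_a~.
\]
Consequently~(\ref{e:main}) holds. In particular, $\bP(e\in T)\le2p_e$ for every edge $e$.
\end{theorem}

For \rst, the passage from one edge to $k$ edges is immediate, because conditioning on an edge amounts to contracting it. No such rule is available here. Conditioning on a pointer destroys the reversibility behind Lemma~\ref{l:occ}. The arcs must also be exposed from the inner clusters to the outer ones, and guessing that order costs a factor $k!$, which would rule out Poisson tails. The proof shows that the order can be recovered from only $2k$ bits of advice.

It is essential that the two directions of an edge are drawn separately. As Section~\ref{s:impl} explains, $\vec T$ is the cheapest arborescence under independent arc costs. The cheapest spanning tree under independent \emph{edge} costs satisfies no bound of this kind. Indeed, take an edge $e$ in parallel with $q$ paths of length $\ell=\lceil\log_2 2q\rceil$, all of unit weight. Then $p_e\le\ell/q$. Yet with probability at least $1/4$ the cost of $e$ is below the median and every path has an edge above the median, and then $e$ is selected.

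\section{Predicting a Weighted Graph}\label{s:gen}

Running \wta\ on \lcst\ gives the bound that~\cite[Theorem~4]{CGVZ} states for \rst.

\begin{theorem}\label{t:pred}
If \wta\ is run on the \lcst\ of a labeled weighted graph, then $\bE\,\Phi_T(\by)\le2\mu(\by)$, and the number $M$ of mistakes satisfies
\[
\bE\,M\le1+\scO\Bigl(\mu(\by)\bigl(1+\log(1+\wphi\overline R(\by))\bigr)\Bigr)~.
\]
\end{theorem}

With polynomial weight ratios this is $\scO(1+\mu(\by)\log n)$. By~\cite[Theorem~1]{CGVZ}, on every graph and for every $K\le n$, labelings with $\mu(\by)<K$ force $K/2$ expected mistakes from any learner. The bound is thus optimal in terms of $\mu$ up to the logarithm.

Theorem~\ref{t:main} is one-sided, and \lcst\ should not be thought of as an approximate sample of \rst. It can be a much better tree.

\begin{theorem}\label{t:better}
There are arbitrarily large rooted labeled graphs, with polynomial weight ratios, on which \wta\ makes $\scO(\log n)$ expected mistakes with \lcst, and can be forced to make $\Omega(n^{1/3})$ expected mistakes with \rst.
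\end{theorem}

The reason is that a path of length $\ell$ has resistance $\ell$, while the corresponding sum in Lemma~\ref{l:occ} is only of order $\sqrt\ell$.

\section{Robustness to Labelings that Depend on the Tree}\label{s:robust}

Theorem~\ref{t:pred} concerns an average over trees, for a labeling fixed in advance. Using Theorem~\ref{t:main} for large $k$ removes both restrictions.

\begin{theorem}\label{t:tail}
Let $T$ be the \lcst\ of a weighted graph.
\begin{enumerate}
\item For every labeling $\by$ and integer $k\ge1$,
\[
\bP\bigl(\Phi_T(\by)\ge k\bigr)\le\bigl(16e\,\mu(\by)/k\bigr)^k~.
\]
\item There is $\beta=\scO(\log n/\log\log n)$ such that, with probability at least $1-6/n^2$, all labelings simultaneously satisfy $\Phi_T(\by)\le\beta\mu(\by)$.
\end{enumerate}
\end{theorem}

Suppose the weight ratios are polynomial. By~(\ref{e:wta}) and item~1, with probability $1-\delta$ a single tree gives $\scO\bigl((1+\mu(\by)+\log(1/\delta))\log n\bigr)$ mistakes. By item~2, an adversary who sees the tree before choosing the labels worsens the mistake bound by a factor of at most $\beta$.

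\section{Implementation}\label{s:impl}

We charge unit time for an arithmetic operation and for drawing a uniform or exponential variable.

\begin{theorem}\label{t:time}
\lcst\ can be drawn in worst-case time $\scO(m)$ on unweighted graphs, and $\scO(m+n\log n)$ on arbitrary weighted graphs. If all weights are within a factor $\rho$ of each other, it can also be drawn in expected time $\scO(m+\rho n)$.
\end{theorem}

\begin{proof}
Consider first the unweighted case. Number the nodes in order of visit. As in path-based algorithms for strong components~\cite{Gab}, the clusters on the stack are consecutive intervals of numbers, so it suffices to store their first elements. A constant number of comparisons then tells whether a node is finished, in the top cluster, or lower on the stack.

When a node is pushed, append its outgoing arcs to an array. Each cluster on the stack owns a segment of this array, and the top cluster owns the last segment. To draw a pointer, choose a uniform entry of the last segment and remove it, filling the gap with the final entry. Repeat until the chosen arc leaves the cluster. All arcs removed earlier from this segment are internal to the cluster, so the pointer is uniform among the leaving arcs. A merge only removes segment boundaries, one per popped cluster. The array is cleared together with the stack. Each arc is inserted and removed once, so steps~1 and~2 take time $\scO(m)$.

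For step~3, scan the clusters in reverse order of creation. A cluster that has no exit yet takes its pointer $b$, and passes it to the clusters met on the way up from $\{b^-\}$ to itself. Each cluster is assigned once, so this takes time $\scO(n)$.

If the weights are within a factor $\rho$, remove internal arcs as before. Accept a leaving arc $a$ with probability $w_a/\max_e w_e$, and otherwise leave it in place. Each pointer then costs at most $\rho$ further trials in expectation.

For arbitrary weights, give each arc $a$ an independent exponential cost of rate $w_a$. The algorithm of~\cite{CL,Edm} finds the cheapest arborescence directed towards $o$ by steps 1--3, with one difference. A cluster takes its cheapest leaving arc as pointer, and subtracts that cost from all its leaving arcs. By lack of memory, the remaining costs of the undrawn arcs stay independent exponentials with their original rates. Hence $C$ selects $a$ with probability $w_a/d(C)$, and the cheapest arborescence has the law of $\vec T$, as noted for unit rates in~\cite{RS}. The algorithm of Gabow, Galil, Spencer and Tarjan~\cite{GGST} computes a cheapest arborescence in time $\scO(m+n\log n)$.
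\end{proof}

Given the tree, \wta\ makes all its predictions in time $\scO(n)$~\cite[Section~7]{CGVZ}. The same bounds therefore hold for the whole learning algorithm.

\section{Conclusions and Open Questions}\label{s:concl}

A depth-first visit that avoids visited nodes cannot replace a random spanning tree. One that contracts its loops can, up to constant factors, both in expectation and in the upper tail. These are worst-case guarantees, and we have not tested \lcst\ on data.

Three questions remain. First, the best constant in $\bP(e\in T)\le c\,p_e$ lies between $9/8$ and $2$. The lower bound comes from the unweighted triangle, where the edge opposite to the root has probability $3/4$ against $2/3$. Second, we do not know whether the product in~(\ref{e:main}) can be replaced by the probability that \rst\ contains all $k$ edges, which may be smaller. Third, we do not know whether the term $n\log n$ can be removed for arbitrary weights.

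\appendix
\section*{Appendix A}

Since we shall contract sets of nodes, graphs in this appendix may have parallel edges. Self-loops are discarded.

It is convenient to draw all pointers in advance. For each $\emptyset\ne C\subsetneq V$, let $\alpha(C)$ be an independent arc leaving $C$, equal to $a$ with probability $w_a/d(C)$. A \emph{cycle} of a partition of $V$ is a cyclic sequence of distinct blocks in which the pointer of each block enters the next. Every partition with at least two blocks has a cycle. A \emph{run} starts from the singletons and repeatedly merges the blocks of a cycle. It is \emph{complete} when only $V$ is left.

\begin{lemma}\label{l:order}
All complete runs perform the same merges.
\end{lemma}

\begin{proof}
We prove this for every starting partition, by induction on the number of blocks. Runs with the same first merge agree by induction. Two distinct cycles $c,c'$ share no block, and merging one leaves the other intact. By induction, a run starting with $c$ performs the same merges as one starting with $c,c'$, and a run starting with $c'$ the same as one starting with $c',c$. These last two reach the same partition, so they agree.
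\end{proof}

From now on, a \emph{cluster} is any block appearing in a complete run. Clusters are nested or disjoint. Each cluster other than $V$ has a parent, which contains the head of its pointer. The algorithm of Section~\ref{s:alg}, using the pointers $\alpha(C)$, performs a run, so its clusters are clusters in this sense. Since the merges inside given clusters may be performed first, Lemma~\ref{l:order} has two consequences.
\begin{itemize}
\item[(A)] Whether $C$ is a cluster, and if so which clusters it contains, depends only on the pointers of proper subsets of $C$.
\item[(B)] Suppose $D_1,\dots,D_s$ are disjoint clusters. Then the clusters that are not proper subsets of some $D_i$ are exactly the clusters of the graph in which each $D_i$ is contracted to a node, with the inherited pointers.
\end{itemize}

A \emph{nest} on $C$ is a possible history of $C$ as a cluster. Formally, it is either the singleton $C$, or a partition of $C$ into at least two parts, each carrying a nest, together with arcs that join the parts in one directed cycle.

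Let $\emptyset\ne B\subset V$ and $x\notin B$. A \emph{route} from $x$ to $B$ consists of nests on disjoint sets $C_1,\dots,C_q\subseteq V\setminus B$, with $x\in C_1$, and arcs $b_1,\dots,b_q$. Here $b_i$ leads from $C_i$ to $C_{i+1}$ for $i<q$, and $b_q$ leads from $C_q$ to $B$. The sets and arcs of a route include those inside its nests, and the route prescribes one pointer for each of its sets. The \emph{walk} from $x$ to $B$ is step~2 of the algorithm, started at $x$ with $B$ as the finished set. It produces a route.

\begin{lemma}\label{l:route}
The walk produces a given route if and only if all the pointers prescribed by that route agree with $\alpha$. This has probability $\prod_a w_a\big/\prod_C d(C)$, where the products run over the arcs and the sets of the route.
\end{lemma}

\begin{proof}
The route produced by the walk agrees with $\alpha$, so it suffices to show that only one route does. In any such route the $C_i$ are clusters. The parent of $C_q$ meets $B$. For $i<q$, the parent of $C_i$ meets $C_{i+1}$ without being contained in it, so it contains the parent of $C_{i+1}$. Thus all these parents meet $B$, and each $C_i$ is maximal among the clusters avoiding $B$. This determines $C_1,b_1,C_2,\dots$ in turn, and Lemma~\ref{l:order} determines the nests.
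\end{proof}

\begin{lemma}\label{l:escape}
For $u\ne v$, the parent of $\{u\}$ contains $v$ with probability at least $1/\bigl(d(\{u\})\,r_{u,v}\bigr)$.
\end{lemma}

\begin{proof}
Let $B=\{u,v\}$. An \emph{excursion} is an arc $b_0$ with tail in $B$, followed, unless $b_0^+\in B$, by a route from $b_0^+$ to $B$. Give it a mass $\nu$ equal to $w_{b_0}$ times the probability of the route. By Lemma~\ref{l:route}, this mass is $\prod_aw_a/\prod_Cd(C)$ over all its arcs and sets. Reversing every arc gives another excursion with the same sets, and hence the same mass.

Let $\eta$ be the total mass of the excursions from $u$ to $v$. By reversal it equals that of the excursions from $v$ to $u$. If the parent of $\{u\}$ avoids $v$, then its cycle is an excursion from $u$ to $u$ that agrees with $\alpha$. By Lemma~\ref{l:route}, the probability in the statement is therefore at least $\eta/d(\{u\})$. It remains to prove $\eta\ge\kappa$, where $\kappa=1/r_{u,v}$.

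An arc occurs at most once in an excursion. We claim that, for every arc $a$,
\begin{equation}\label{e:load}
\nu(\text{excursions containing }a)\le w_a~.
\end{equation}
If $a^-\in B$, then $a$ can only be the first arc, and equality holds. Otherwise, stop the excursion just before it draws $a$. The record so far consists of nests on $C_1,\dots,C_q$ and arcs $b_0,\dots,b_{q-1}$, with $a^-\in C_q$. The excursions that reach this record and then draw $a$ have mass at most $w_a\pi$, where $\pi=\prod_bw_b/\prod_Cd(C)$ over the arcs and sets of the record. Reversing the record gives a route from $a^-$ to $B$, whose probability is exactly $\pi$. Distinct records give distinct routes, so the numbers $\pi$ sum to at most one. This proves~(\ref{e:load}).

Let $f$ be the voltage with $f(u)=0$ and $f(v)=1$, harmonic elsewhere, and put $\nabla_a=f(a^+)-f(a^-)$. The current and the energy of $f$ both equal $\kappa$, so
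\[
\sum_{a^-=u}w_a\nabla_a=\kappa,\qquad\sum_{a^-=v}w_a\nabla_a=-\kappa,\qquad\sum_aw_a\nabla_a^2=2\kappa~.
\]
For an excursion, let $S$ be the sum of $\nabla_a$ over all its arcs. Let $\sigma=1$ if it starts at $u$, and $\sigma=-1$ if it starts at $v$.

If $C$ avoids $B$, then harmonicity shows that $w_a\nabla_a$ sums to zero over the arcs leaving $C$. So when the terms of $S$ are revealed in the order of the walk, every term after the first has conditional mean zero. The number of terms is bounded. Using~(\ref{e:load}), we get
\[
\int\sigma S\,d\nu=2\kappa,\qquad
\int S^2\,d\nu=\sum_a\nu(\text{excursions containing }a)\,\nabla_a^2\le2\kappa~.
\]
On excursions that end where they start, reversal preserves $\sigma$ and changes the sign of $S$. These contribute nothing to the first integral. The other excursions have total mass $2\eta$. The Cauchy--Schwarz inequality gives $(2\kappa)^2\le2\eta\cdot2\kappa$, that is, $\eta\ge\kappa$.
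\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:occ}]
We prove the bound for the sum over all clusters of a complete run, by induction on $n$. Let $D$ be the parent of $\{u\}$. If $v\in D$, which always happens when $n=2$, the only term is $1/d(\{u\})$. Otherwise, condition on the value of $D$. By (A) and (B), the remaining terms are distributed as the corresponding sum in $G/D$. By induction and Rayleigh's principle, their expectation is at most $r_{u,v}$. By Lemma~\ref{l:escape}, the total is at most
\[
\frac1{d(\{u\})}+\Bigl(1-\frac1{d(\{u\})\,r_{u,v}}\Bigr)r_{u,v}=r_{u,v}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume that the arcs of $F$ have distinct tails, since otherwise the probability is zero. Fix an ordering of $F$ for breaking ties.

\smallskip\noindent\emph{Plans and witnesses.}
A \emph{plan} is a function $\ell:F\to\{0,1,2,\dots\}$ whose values sum to $k$. There are $\binom{2k-1}{k}\le4^{k-1}$ plans. Given a plan, list the arcs with $\ell(a)>0$ by nondecreasing value of $\ell$, and cut $1,\dots,k$ into consecutive intervals of these lengths. The first position of each interval is a \emph{start}, and the corresponding arc is \emph{prescribed} there.

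A \emph{witness} of length $j\le k$ for the plan is a sequence $(a_1,C_1),\dots,(a_j,C_j)$, with distinct $a_i\in F$, such that for each $i\le j$:
\begin{enumerate}
\item[(W1)] $C_i$ is a cluster and $\alpha(C_i)=a_i$.
\item[(W2)] $C_i$ contains the tail of no arc in $F\setminus\{a_1,\dots,a_i\}$.
\item[(W3)] If $i$ is a start, then $a_i$ is the prescribed arc and $C_i$ is disjoint from $C_1,\dots,C_{i-1}$. Otherwise $C_i\supsetneq C_{i-1}$.
\end{enumerate}

\smallskip\noindent\emph{If $F\subseteq\vec T$, then some plan has a witness of length $k$.}
For $a\in F$, let $C_a$ be the largest cluster with exit $a$. Then $\alpha(C_a)=a$, and $a$ is the exit of every cluster between $\{a^-\}$ and $C_a$. Suppose $b\in F\setminus\{a\}$ has its tail in $C_a$. The clusters $C_a$ and $C_b$ are then nested, and $C_a\subseteq C_b$ would make $b$ the exit of $C_a$. Hence
\begin{equation}\label{e:nested}
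b^-\in C_a\quad\Longrightarrow\quad C_b\subsetneq C_a~.
\end{equation}

Inclusion among the sets $C_a$ makes $F$ a rooted forest. Define the height of an element as the number of elements on a longest downward path from it. Link each non-leaf to one of its children of greatest height. The links split $F$ into upward paths that begin at leaves, and the $i$-th element of a path has height $i$. For a leaf $a$ let $\ell(a)$ be the number of elements on its path, and let $\ell=0$ elsewhere. This is a plan.

List the paths in the order given by this plan, each from bottom to top. A child that is not linked to its parent is the top of a path strictly shorter than the parent's path. So every element is listed after its children, and hence after all its descendants. Now (W2) follows from~(\ref{e:nested}). The cluster of a leaf neither contains nor is contained in an earlier cluster of the list, which gives (W3) at the starts. The remaining conditions hold by construction.

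\smallskip\noindent\emph{Counting witnesses.}
Fix a plan. Give a witness of length $j$ the value
\[
2^{z-j}\Big/\prod_{i\le j}p_{a_i}~,
\]
where $z$ is the number of maximal sets among $C_1,\dots,C_j$. Let $X_j$ be the total value of all witnesses of length $j$, with $X_0=1$. We show that
\begin{equation}\label{e:step}
\bE X_j\le\bE X_{j-1}~.
\end{equation}

Fix a sequence $(a_i,C_i)_{i<j}$ and condition on its being a witness. Contract its maximal sets. Call the resulting graph $G'$, and let $Z$ be the set of new nodes. By (A), the conditioning fixes the pointers of the singletons $\{x\}$ with $x\in Z$. All other pointers of $G'$ remain independent, with their usual laws.

Call the tails of the arcs in $F\setminus\{a_1,\dots,a_{j-1}\}$ \emph{unused}. By (W2), they are distinct nodes of $G'$ outside $Z$. If $j$ is a start, let $x$ be the tail of the prescribed arc. Otherwise let $x\in Z$ be the node $C_{j-1}$, which is a maximal set by (W2). Call a set $C$ of nodes of $G'$ \emph{admissible} if
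\begin{itemize}
\item it contains $x$,
\item it contains exactly one unused tail, say that of the arc $a(C)$, and
\item it does not contain the head of $a(C)$.
\end{itemize}

By (B), every extension of the witness has the form $(a(C),C)$, where $C$ is an admissible cluster of $G'$ and $\alpha(C)=a(C)$. Put $h=|C\cap Z|$. By (W3), $h=0$ if $j$ is a start, and $h\ge1$ otherwise. The extension changes $z$ by $1-h$, so it multiplies the value by $2^{-h}/p_{a(C)}$. The event $\alpha(C)=a(C)$ has probability $w_{a(C)}/d(C)$, independently of whether $C$ is a cluster. Define
\[
S_h=\sum_{\substack{C\text{ admissible cluster}\\|C\cap Z|=h}}\frac1{r_{a(C)}\,d(C)}~,
\]
where the resistances are those of the original graph. The expected sum of the multipliers is then at most $\bE S_0$ at a start, and at most $\sum_{h\ge1}2^{-h}\bE S_h$ elsewhere. So~(\ref{e:step}) follows once we show that $\bE S_h\le1$ for every $h$.

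The clusters counted in $S_h$ all contain $x$, so they form a chain. If there are any, condition on the smallest being a given set $D$. By (A), this involves only pointers of proper subsets of $D$. Every set counted in $S_h$ now contains $D$. It therefore has the \emph{same} arc $a=a(D)$, avoids $a^+$, and contains no node of $Z\setminus D$.

By (A) and (B), whether such a set is a cluster depends only on the pointers of its proper subsets in $G'/D$. None of these has been conditioned on. This includes the pointer of $D$ itself, because $D$ contains an unused tail and so is not a singleton of $Z$. The set is thus a cluster with the same probability as in $G'/D$ without any conditioning. By Lemma~\ref{l:occ} in the form just proved, the conditional expectation of $S_h$ is at most $1/r_a$ times the resistance between $D$ and $a^+$ in $G'/D$. By Rayleigh's principle this is at most one. This proves~(\ref{e:step}).

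\smallskip\noindent\emph{Conclusion.}
We have $\bE X_k\le1$. A witness of length $k$ has $z\ge1$, so its value is at least $2^{1-k}/\prod_{a\in F}p_a$. By Markov's inequality, a given plan has such a witness with probability at most $2^{k-1}\prod_{a\in F}p_a$. Summing over the plans proves the bound for arcs. Summing over the $2^k$ orientations of $k$ edges gives~(\ref{e:main}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pred}]
We may assume that $\by$ is not constant, and we omit it from the notation. Let $x=\bE\,\Phi_T$. By~(\ref{e:main}) with $k=1$ and $k=2$,
\[
x\le2\mu,\qquad\bE[\Phi_TR_T]=\sum_{e\in E^\phi}\sum_{e'\notin E^\phi}\frac{\bP(e,e'\in T)}{w_{e'}}\le32\mu\overline R~.
\]
Apply Jensen's inequality under the probability measure with density $\Phi_T/x$. Since $x\log(1+c/x)$ is nondecreasing in $x$ for $c\ge0$,
\[
\bE\bigl[\Phi_T\log(1+\wphi R_T)\bigr]\le x\log\Bigl(1+\frac{32\wphi\mu\overline R}{x}\Bigr)\le2\mu\log\bigl(1+16\wphi\overline R\bigr)~.
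\]
Taking expectations in~(\ref{e:wta}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:better}]
Let $K\ge2$ and $\ell=K^2$. Join the root $o$ to a node $o'$ by an edge of weight $K^2$, and also by $K$ disjoint paths. Each path consists of $\ell$ unit edges, a \emph{middle} edge of weight $1/\ell$, and $\ell$ more unit edges. Thus $n=2K^3+2$. Label $o$ and the half-paths attached to it with $+1$, and all other nodes with $-1$.

A middle edge is a resistor of value $\ell$ in parallel with a network of resistance at least $2\ell$. It therefore belongs to \rst\ with probability at least $2/3$. Its endpoints have degree two in $G$. If it is in the tree, they are consecutive on $L$, unless the traversal starts at one of them. So \wta\ with \rst\ can be forced to make $2K/3-1$ expected mistakes.

For \lcst, let $a$ be a middle arc, let $c\in\{o,o'\}$ be the end of its path on the side of $a^-$, and put $B=\{c,a^+\}$. The walk from $a^-$ to $B$ draws at most $2\ell-1$ pointers. Every cluster above the bottom of the stack is a segment with two leaving arcs of unit weight, one forward and one backward. So, until the walk stops, the stack height minus one can be coupled with the absolute value of a simple random walk on the integers.

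Each cluster containing $a^-$ and avoiding $B$ draws its pointer at a zero of this random walk. The expected number of such clusters is therefore at most
\[
\sum_{i=0}^{\ell-1}\binom{2i}{i}4^{-i}\le\sum_{i=1}^{\ell}\frac1{\sqrt i}\le2K~.
\]
Each has $d(C)\ge1$, so the probability that one of them draws $a$ is at most $2K/\ell=2/K$.

With probability at least $1-1/K$, the pointer of $\{o'\}$ enters $o$. In that case no larger cluster built by the algorithm contains $o'$, so only the clusters just counted can put a middle arc into $\vec T$. Adding the edge between $o$ and $o'$, the $2K$ middle arcs, and the exceptional event, we obtain
\[
\bE\,\Phi_T(\by)\le1+2K\cdot\frac2K+K\cdot\frac1K=6~.
\]
Now apply~(\ref{e:wta}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tail}]
Summing~(\ref{e:main}) over all sets of $k$ $\phi$-edges gives
\[
\bP\bigl(\Phi_T(\by)\ge k\bigr)\le\frac{(16\mu(\by))^k}{k!}~,
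\]
and item~1 follows from $k!\ge(k/e)^k$.

For item~2, let $\beta>16e$ solve $(\beta/(16e))^\beta=n^3$, so that $\beta=\scO(\log n/\log\log n)$. Constant labelings satisfy the claim trivially. Any other labeling has $\mu(\by)\ge1$, because every spanning tree contains a $\phi$-edge. Item~1 with $k=\lceil\beta\mu(\by)\rceil$ gives
\[
\bP\bigl(\Phi_T(\by)\ge\beta\mu(\by)\bigr)\le n^{-3\mu(\by)}\le n^{-2}\,n^{-\mu(\by)}~.
\]
Let $T'$ be an \rst. A labeling is determined up to sign by its $\phi$-edges in $T'$. By Jensen's inequality,
\[
\sum_{\by}n^{-\mu(\by)}\le\bE\sum_{\by}n^{-\Phi_{T'}(\by)}=2(1+1/n)^{n-1}<6~.
\]
A union bound over the labelings completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALOVV} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant and T.-D.~Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. \emph{STOC}, 2021.

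\bibitem{AGMOS} A.~Asadpour, M.~Goemans, A.~Madry, S.~Oveis Gharan and A.~Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. \emph{SODA}, 2010.

\bibitem{CGV} N.~Cesa-Bianchi, C.~Gentile and F.~Vitale. Fast and optimal prediction on a labeled tree. \emph{COLT}, 2009.

\bibitem{CGVZ} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale and G.~Zappella. Random spanning trees and the prediction of weighted graphs. \emph{JMLR} 14, 2013. Numbering follows arXiv:1212.5637.

\bibitem{CL} Y.-J.~Chu and T.-H.~Liu. On the shortest arborescence of a directed graph. \emph{Scientia Sinica} 14, 1965.

\bibitem{Edm} J.~Edmonds. Optimum branchings. \emph{J.\ Res.\ Nat.\ Bur.\ Standards} 71B, 1967.

\bibitem{Gab} H.~Gabow. Path-based depth-first search for strong and biconnected components. \emph{Information Processing Letters} 74, 2000.

\bibitem{GGST} H.~Gabow, Z.~Galil, T.~Spencer and R.~Tarjan. Efficient algorithms for finding minimum spanning trees in undirected and directed graphs. \emph{Combinatorica} 6, 1986.

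\bibitem{HLP} M.~Herbster, G.~Lever and M.~Pontil. Online prediction on large diameter graphs. \emph{NIPS}, 2008.

\bibitem{HR} M.~Herbster and J.~Robinson. Online prediction of switching graph labelings with cluster specialists. arXiv:1806.06439.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MP} A.~M\'esz\'aros and Y.~Peled. Product approximations for uniform spanning trees and determinantal processes. arXiv:2610.11554.

\bibitem{OAI} OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, September 2026.

\bibitem{RS} G.~Ray and A.~Sen. Minimal spanning arborescence. arXiv:2401.13238.

\bibitem{Sab} C.~Sabot. Random walks in random Dirichlet environment are transient in dimension $d\ge3$. \emph{Probab.\ Theory Related Fields} 151, 2011.

\bibitem{ST} C.~Sabot and L.~Tournier. Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 47, 2011.

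\bibitem{Sch} A.~Schild. An almost-linear time algorithm for uniform random spanning tree generation. \emph{STOC}, 2018.

\bibitem{SKS} J.~Sharpnack, A.~Krishnamurthy and A.~Singh. Detecting activations over graphs using spanning tree wavelet bases. arXiv:1206.0937.

\bibitem{Wil} D.~Wilson. Generating random spanning trees more quickly than the cover time. \emph{STOC}, 1996.

\end{thebibliography}

\end{document}
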